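# THE PRICE OF EXACT MINIMAX REGRET IN THE DISTRIBUTION-FREE PERISHABLE INVENTORY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a newsvendor can learn from random demand while guaranteeing exactly the minimax regret on every demand sequence. The horizon $N$ is known, and the benchmark is a known Lipschitz class of time-dependent stocking rules with $d$ parameters. If the conditional demand densities have a known positive lower bound and the class contains the optimal rule, expected regret $O(N^{d/(2d+2)})$ is attainable. For some classes, depending on $N$, this order cannot be improved. For fixed stock levels and Gompertz trends, the same assumptions allow $O(\ln N)$.

**Keywords:** newsvendor problem; minimax regret; prediction with expert advice; small-ball probability.

## 1. Introduction

A newsvendor who stocks a perishable product for $N$ periods without a demand model can be judged by regret: the shortfall of total profit from that of the best rule in a given class. Two guarantees are desirable. Regret should be as small as possible on the worst demand sequence, and much smaller when demand is merely random.

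Levina et al. [10] address both with the Weak Aggregating Algorithm (WAA) of [8]. They prove worst-case regret $O(\sqrt N\ln N)$ against Lipschitz parametric classes of time-dependent rules. For fixed stock levels and regular i.i.d. demand, they also prove convergence to the optimal stock. We ask what can remain of the second guarantee when the first is made *exactly* optimal.

Each goal is understood separately. For experts known in advance, the minimax regret $V_N$ and a strategy attaining it come from a random continuation of the game, or playout [3, 4, 5, 12]. Chaining gives $V_N=O(\sqrt N)$ for Lipschitz classes [4]. For i.i.d. demand with density bounded below, the optimal order of regret against fixed stock levels is $\ln N$ [2]. However, the playout strategy can lose order $\sqrt N$ even on uniform demand (§3.1).

Methods that serve both goals concede something in the worst case. Those of [1, 6, 9], and of [17] for quantile losses, lose at least a constant factor. Switching strategies at a threshold, as in [1], or anchoring to a baseline, as in [13], can reduce the concession to a positive additive term. The trade-offs of [18] for linear losses are also sharp up to additive terms. We know of no earlier strategy for this problem that is exactly minimax and has expected regret $o(\sqrt N)$ under general non-degenerate random demand.

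Our starting point is inequality (3) of [10], where Jensen's inequality shows that an averaged stock level earns at least the average profit. That analysis discards the difference. We save it and spend it on departures from the playout strategy. The principle of risking only what has already been won is taken from safe opponent exploitation [7]. The main difficulty is to show that there will be something to spend.

Our upper bounds assume a known horizon and class, a known positive lower bound on the conditional demand densities and, as stated here, that the class contains the optimal rule. They permit dependent and nonstationary demand. The contributions are as follows.

(1) For any class, we bound the price of exact minimaxity in terms of the probability that the optimal rule nearly wins the playout.

(2) For fixed stock levels and the Gompertz class of [10], we give an exactly minimax strategy with expected regret $O(\ln N)$.

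(3) For Lipschitz classes with $d$ parameters, we obtain expected regret $O(N^{d/(2d+2)})$. For each large $N$, we construct a class for which this order is unavoidable, even if demand is known to be i.i.d. uniform.

(4) If worst-case regret $V_N+\varepsilon$ is tolerated, the bound becomes $O(\ln N+\min\{N^{d/(2d+2)},\ln(1/\varepsilon)\})$. On the same classes, this is optimal up to the $\ln N$ term.

The strategy and its general analysis are in §2. Parametric classes are treated in §3.

## 2. The General Minimax Strategy

Choose units so that the selling price and the maximum stock equal $1$, and let $c\in(0,1)$ be the unit cost. Stock $y\in[0,1]$ and demand $D$ yield the gain
$$\pi(D,y):=\min(y,D)-cy,$$
which is concave and $1$-Lipschitz in $y$. Truncation lets us take $D\in[0,1]$.

A *pool* is a family of experts $\gamma^\theta\in[0,1]^N$, $\theta\in\Theta$, known in advance. A strategy chooses $y_n$ as a measurable function of $D_1,\dots,D_{n-1}$. Randomization cannot help, since by concavity the mean stock earns at least as much on every demand sequence. Let $G_n$ and $G_n^{(\theta)}$ be the cumulative gains of Newsvendor and of expert $\theta$. The regret is $R_N:=\sup_\theta G_N^{(\theta)}-G_N$.

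A *playout* consists of independent Bernoulli($c$) variables $\tilde D_1,\dots,\tilde D_N$, independent of the actual demands. Put $\xi_n:=\tilde D_n-c$, so that $\pi(\tilde D_n,y)=\xi_ny$. Write $\mathbb E_\xi$ and $\mathbb P_\xi$ for expectation and probability over the playout alone. Define
$$X^\theta:=\sum_{n=1}^N\xi_n\gamma_n^\theta,\qquad V_N:=\mathbb E_\xi\sup_\theta X^\theta,\qquad P_n:=\sup_\theta\Big(G_n^{(\theta)}+\sum_{k>n}\xi_k\gamma_k^\theta\Big).$$
Let $P_n[D]$ denote $P_n$ with $D_n$ replaced by $D$, and set
$$Y_n:=P_n[1]-P_n[0]\in[0,1],\qquad m_n:=\mathbb E_\xi Y_n.$$
The variable $Y_n$ depends only on $D_1,\dots,D_{n-1}$ and $\xi_{n+1},\dots,\xi_N$. We call $m_n$ the *playout strategy*. Its *Jensen gap* and Newsvendor's *reserve* are
$$J_n:=\pi(D_n,m_n)-\mathbb E_\xi\pi(D_n,Y_n)\ge0,\qquad Z_n:=G_n+V_N-\mathbb E_\xi P_n.$$
Note that $Z_0=0$ and $Z_N=V_N-R_N$.

**Lemma 1.** *For every strategy, demand sequence and playout,*
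$$P_n-P_{n-1}\le\pi(D_n,Y_n)-\xi_nY_n,\tag{1}$$
$$Z_n-Z_{n-1}\ge\pi(D_n,y_n)-\pi(D_n,m_n)+J_n.\tag{2}$$
*If $D_n\in\{0,1\}$, then $Z_n-Z_{n-1}=(D_n-c)(y_n-m_n)$.*

*Proof.* Since $\pi(D,\gamma)=\pi(0,\gamma)+\min(D,\gamma)$, we have
$$P_n[D]\le\min\{P_n[0]+D,\;P_n[1]\}=P_n[0]+\min(D,Y_n),$$
with equality for $D\in\{0,1\}$. Subtracting $P_{n-1}=P_n[\tilde D_n]=P_n[0]+\tilde D_nY_n$ gives (1). Averaging gives (2), because $\xi_n$ is centered and independent of $Y_n$. For $D_n\in\{0,1\}$, equality holds throughout and the gain is linear in the stock. □

Call a strategy *$\varepsilon$-minimax* if $R_N\le V_N+\varepsilon$ on every demand sequence, and *minimax* if this holds with $\varepsilon=0$. The following corollary is the newsvendor form of the classical solution in [3, 4, 5].

**Corollary 1.** *The smallest attainable worst-case regret is $V_N$, and the playout strategy attains it. A strategy is $\varepsilon$-minimax if and only if $Z_n\ge-\varepsilon$ after every history. Every minimax strategy has $R_N=V_N$ on every sequence in $\{0,1\}^N$.*

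*Proof.* By (2), the playout strategy keeps $Z_n\ge0$. For any strategy, continue a given history with independent Bernoulli($c$) demands. By Lemma 1, the reserve is then a martingale. Thus $Z_n$ is an average, with positive weights, of the values of $V_N-R_N$ over binary continuations. Together with $Z_0=0$, this gives all the claims. □

Some assumption on demand is therefore needed to do better than $V_N$. A demand process is *$\rho$-diffuse*, $0<\rho\le1$, if the conditional law of each $D_n$ given the past assigns mass at least $\rho|I|$ to every interval $I\subseteq[0,1]$.

Let $\mathbb E_n$ and $\mathbb P_n$ refer to this conditional law. Let $y_n^*$ maximize $\mathbb E_n\pi(D_n,y)$, and put
$$e_n(y):=\mathbb E_n\big[\pi(D_n,y_n^*)-\pi(D_n,y)\big].$$
The right derivative of $e_n$ is $c-\mathbb P_n(D_n>y)$. For $\rho$-diffuse demand, $e_n$ is therefore $\rho$-strongly convex, and
$$(y-y_n^*)^2\le\frac2\rho e_n(y),\qquad (y-y')^2\le\frac4\rho\big(e_n(y)+e_n(y')\big).\tag{3}$$
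The *excess cost* of a strategy $y$ is $\mathcal E(y):=\mathbb E\sum_ne_n(y_n)$. We write $\mathcal E(\theta)$ for that of expert $\theta$, so the pool contains the optimal rule when $\mathcal E(\theta)=0$ for some $\theta$.

Our strategy has parameters $\varepsilon\in[0,1]$ and $\beta\in(0,1]$, and consults an arbitrary *advisor* strategy $a$.

**Reserve strategy**

FOR $n=1,\dots,N$:

&emsp;Newsvendor computes $m_n$, $a_n$ and $\lambda_n:=1-e^{-\beta(Z_{n-1}+\varepsilon)}$

&emsp;Newsvendor stocks $y_n:=(1-\lambda_n)m_n+\lambda_na_n$

&emsp;Nature announces $D_n$

&emsp;Newsvendor updates $Z_n$

END FOR

The mixing rule is a form of $(\mathcal A,\mathcal B)$-Prod [13]. Here the Jensen gaps feed the weight of the advisor, which can therefore start at zero.

**Lemma 2.** *The reserve strategy is $\varepsilon$-minimax and satisfies $Z_n+\varepsilon\ge J_n$. Suppose that demand is $\rho$-diffuse and $\beta\le\rho/24$. Let $\delta\in(0,1]$, and let $\tau\le N$ be a stopping time such that $Z_\tau+\varepsilon\ge\delta$ whenever $\tau<N$. Then*
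$$\mathcal E(y)\le\mathbb E\sum_{n\le\tau}e_n(m_n)+4\mathcal E(a)+\frac2\beta\ln\frac2{\beta\delta}.$$

*Proof.* Put $u_n:=Z_n+\varepsilon$ and $x_n:=\pi(D_n,a_n)-\pi(D_n,m_n)\in[-1,1]$. Concavity and (2) give
$$u_n\ge u_{n-1}+\lambda_nx_n+J_n.$$
If $u_{n-1}\ge0$, then $0\le\lambda_n\le\beta u_{n-1}$, so $u_n\ge(1-\beta)u_{n-1}+J_n$. Induction proves the first two claims. It also shows that $\lambda_n$ is bounded away from zero for $\tau<n\le N+1$.

For $\tau<n\le N$, the inequality $e^{-t}\le1-t+t^2$, $|t|\le1$, yields
$$\lambda_{n+1}\ge1-(1-\lambda_n)e^{-\beta\lambda_nx_n}\ge\lambda_n\big[1+(1-\lambda_n)(\beta x_n-\beta^2x_n^2)\big].$$
Using $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, we obtain
$$\ln(\lambda_{n+1}/\lambda_n)\ge(1-\lambda_n)(\beta x_n-3\beta^2x_n^2).$$
Now $\mathbb E_nx_n=e_n(m_n)-e_n(a_n)$, while (3) gives $3\beta\,\mathbb E_nx_n^2\le\frac12(e_n(m_n)+e_n(a_n))$. Hence
$$\mathbb E_n\ln(\lambda_{n+1}/\lambda_n)\ge\frac\beta2\big[(1-\lambda_n)e_n(m_n)-3e_n(a_n)\big].$$
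Sum over $n>\tau$. On $\{\tau<N\}$ we have $\lambda_{N+1}\le1$ and $\lambda_{\tau+1}\ge\beta\delta/2$, so
$$\mathbb E\sum_{n>\tau}(1-\lambda_n)e_n(m_n)\le3\mathcal E(a)+\frac2\beta\ln\frac2{\beta\delta}.$$
Finally, convexity gives $e_n(y_n)\le(1-\lambda_n)e_n(m_n)+e_n(a_n)$ for all $n$. □

Thus even an exponentially small reserve is useful. The next lemma is the key step: the playout strategy cannot lose much before it produces such a reserve.

**Lemma 3.** *Let demand be $\rho$-diffuse. Suppose that $\theta\in\Theta$ and $\Lambda,H\ge0$ satisfy*
$$\mathbb P_\xi\Big(\sup_{\theta'}X^{\theta'}-X^\theta\le\Lambda\Big)\ge e^{-H}.\tag{4}$$
*Let $\delta:=e^{-H}/(4N)$. Let $\tau$ be the first $n$ with $J_n\ge\delta$, or $N$ if there is none. Then*
$$\mathbb E\sum_{n\le\tau}e_n(m_n)\le3\mathcal E(\theta)+2\Lambda+\frac{2H+10}\rho.$$

*Proof.* Denote the event in (4) by $A$. Fix the demands, and with them $\tau$ and all $m_n$. On $A$ we have $P_0\le X^\theta+\Lambda$, and always $P_\tau\ge G_\tau^{(\theta)}+\sum_{n>\tau}\xi_n\gamma_n^\theta$.

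Sum (1) up to $\tau$. The function $y\mapsto\pi(D_n,y)-\xi_ny$ is $1$-Lipschitz, so we may replace $Y_n$ by $m_n$ at a cost of $|Y_n-m_n|$. On $A$, this gives
$$\sum_{n\le\tau}\big[\pi(D_n,\gamma_n^\theta)-\pi(D_n,m_n)\big]\le\Lambda+\sum_{n\le\tau}|Y_n-m_n|+\sum_{n\le\tau}\xi_n(\gamma_n^\theta-m_n).\tag{5}$$

Average over the playout conditionally on $A$. For fixed numbers $v_n$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E_\xi\Big[\sum_n\xi_nv_n\,\Big|\,A\Big]\le\frac1\rho\ln\Big(e^H\,\mathbb E_\xi e^{\rho\sum_n\xi_nv_n}\Big)\le\frac H\rho+\frac\rho8\sum_nv_n^2.$$
By (3), the last sum in (5) therefore contributes at most
$$\frac H\rho+\frac12\sum_{n\le\tau}\big(e_n(m_n)+e_n(\gamma_n^\theta)\big).$$

Put $t_n:=\mathbb E_\xi[\,|Y_n-m_n|\mid A]$, a function of $D_1,\dots,D_{n-1}$. Now take expectations over the demands. Since $\tau$ is a stopping time, the left side of (5) has mean $\mathbb E\sum_{n\le\tau}(e_n(m_n)-e_n(\gamma_n^\theta))$. Rearranging,
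$$\frac12\,\mathbb E\sum_{n\le\tau}e_n(m_n)\le\frac32\mathcal E(\theta)+\Lambda+\frac H\rho+\mathbb E\sum_{n\le\tau}t_n.\tag{6}$$

It remains to bound the last term. The Jensen gap equals $\mathbb E_\xi(Y_n-D_n)^+$ when $D_n\ge m_n$, and $\mathbb E_\xi(D_n-Y_n)^+$ when $D_n\le m_n$. At least one of $\mathbb E_\xi[(Y_n-m_n)^+\mid A]$ and $\mathbb E_\xi[(m_n-Y_n)^+\mid A]$ is at least $t_n/2$.

In the first case, the interval $[m_n,m_n+t_n/4]$ lies in $[0,1]$, and $J_n\ge e^{-H}t_n/4$ whenever $D_n$ falls in it. In the second case, the same holds for $[m_n-t_n/4,m_n]$. So $t_n\ge1/N$ implies $\mathbb P_n(J_n\ge\delta)\ge\rho t_n/4$. In all cases,
$$t_n\le\frac1N+\frac4\rho\,\mathbb P_n(J_n\ge\delta).$$
At most one $n\le\tau$ has $J_n\ge\delta$. Hence $\mathbb E\sum_{n\le\tau}t_n\le1+4/\rho\le5/\rho$, and (6) completes the proof. □

**Corollary 2.** *Let demand be $\rho$-diffuse and $\beta\le\rho/24$. Under (4), the reserve strategy satisfies*
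$$\mathcal E(y)\le3\mathcal E(\theta)+4\mathcal E(a)+2\Lambda+\frac3\beta\Big(H+\ln\frac{8N}\beta\Big).$$
*If $\varepsilon>0$, it also satisfies $\mathcal E(y)\le4\mathcal E(a)+\frac2\beta\ln\frac2{\beta\varepsilon}$.*

*Proof.* Apply Lemma 2 with the $\tau$ and $\delta$ of Lemma 3, and then with $\tau=0$ and $\delta=\varepsilon$. □

The probability in (4) acts as a prior weight that exact minimaxity imposes on expert $\theta$. Balancing $\Lambda$ against $H$ resembles the calculation of contraction rates for Gaussian priors [15].

## 3. Minimax Stocking for Parametric Classes of Rules

Call a pool *$(d,L)$-Lipschitz* if $\Theta=[0,1]^d$ and
$$|\gamma_n^\theta-\gamma_n^{\theta'}|\le L\|\theta-\theta'\|_\infty\quad\text{for all }n,\theta,\theta'.$$
After rescaling, this covers the classes of [10]. Throughout this section, $N\ge2$.

As advisor we use the WAA with its learning rate frozen at $\beta$:
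$$a_n:=\int\gamma_n^\theta\,p_n(\mathrm d\theta),\qquad p_n(\mathrm d\theta)\propto e^{\beta G_{n-1}^{(\theta)}}\mathrm d\theta.\tag{7}$$
Its analysis is a standard fast-rate argument (see [16]). Let $G_n^*$ be the cumulative gain of the stocks $y_n^*$.

**Lemma 4.** *For a $(d,L)$-Lipschitz pool, $\rho$-diffuse demand and $\beta\le\rho/24$,*
$$\frac12\mathcal E(a)+\mathbb E\Big[\max_\theta G_N^{(\theta)}-G_N^*\Big]\le L+\frac{d\ln N}\beta.$$
*Consequently, $\mathcal E(a)\le2\inf_\theta\mathcal E(\theta)+2L+2d\ln N/\beta$. Also, every strategy $y$ has $\mathbb ER_N\le\mathcal E(y)+L+d\ln N/\beta$.*

*Proof.* Let $x:=\pi(D_n,\gamma)-\pi(D_n,y_n^*)$. By (3),
$$\mathbb E_ne^{\beta x}\le1-\beta e_n(\gamma)+\beta^2(\gamma-y_n^*)^2\le1-\tfrac\beta2e_n(\gamma).$$
Put $W_n:=\int e^{\beta(G_n^{(\theta)}-G_n^*)}\mathrm d\theta$. Jensen's inequality and the convexity of $e_n$ give $\mathbb E_n\ln(W_n/W_{n-1})\le-\frac\beta2e_n(a_n)$. Thus $\mathbb E\ln W_N\le-\frac\beta2\mathcal E(a)$.

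Restricting the integral to parameters within distance $1/N$ of a maximizer gives
$$\ln W_N\ge\beta\Big(\max_\theta G_N^{(\theta)}-G_N^*-L\Big)-d\ln N.$$
This proves the first claim. The others follow from $\mathbb E[G_N^*-G_N^{(\theta)}]=\mathcal E(\theta)$ and $\mathbb E[G_N^*-G_N]=\mathcal E(y)$. □

**3.1. Fixed stock levels and saturating trends.** For the pool $\gamma_n^\theta=\theta\in[0,1]$, the strategy is explicit. Let $\varphi_r(s):=\mathbb E(s+\xi_1+\dots+\xi_r)^+$. Let $D_{(1)}\le\dots\le D_{(n)}$ be the first $n$ demands in increasing order, with $D_{(0)}:=0$ and $D_{(n+1)}:=1$.

The function $G_n^{(\theta)}$ is concave in $\theta$, with slope $n-k-cn$ between $D_{(k)}$ and $D_{(k+1)}$. After a linear term is added, its maximum is the integral of the positive part of the slope. Therefore
$$\mathbb E_\xi P_n=\sum_{k=0}^n\big(D_{(k+1)}-D_{(k)}\big)\,\varphi_{N-n}(n-k-cn).$$
In particular, $V_N=\varphi_N(0)\sim\sqrt{c(1-c)N/(2\pi)}$. The stock $m_n$ is the difference between the values of this sum at $D_n=1$ and at $D_n=0$. The advisor is formula (7) of [10], with $\beta$ in place of $n^{-1/2}$. Given a table of $\varphi$, period $n$ takes $O(n)$ arithmetic operations.

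The playout strategy alone learns slowly. We have $Y_n=1$ if $\sum_{k>n}\xi_k\ge n$, and $Y_n=0$ if this sum is at most $-n$. By the central limit theorem, $m_n=\frac12+O(\eta)+o(1)$ for $n\le\eta\sqrt N$, whatever the demands. For i.i.d. uniform demand,
$$e_n(y)=\tfrac12(1-c-y)^2.\tag{8}$$
Hence $\mathcal E(m)=\Omega(\sqrt N)$ when $c\ne1/2$. Spending the reserve removes this cost.

**Proposition 1.** *Consider a $(d,L)$-Lipschitz pool in which every $\theta$ has a level $\gamma_\infty^\theta\in[0,1]$ with $\sum_n|\gamma_n^\theta-\gamma_\infty^\theta|\le L'$. The reserve strategy with advisor (7), $\varepsilon=0$ and $\beta=\rho/24$ is minimax. For every $\rho$-diffuse demand process,*
$$\max\{\mathcal E(y),\mathbb ER_N\}\le11\inf_\theta\mathcal E(\theta)+C\ln N,$$
*where $C$ depends only on $d,L,L',\rho$.*

*Proof.* For all $\theta,\theta'$, we have $X^{\theta'}-X^\theta\le|\sum_n\xi_n|+2L'$. The mode of the Binomial($N,c$) law is within $1$ of $cN$ and has probability at least $1/(N+1)$. So (4) holds with $\Lambda=1+2L'$ and $H=\ln(N+1)$. Apply Lemma 2, Corollary 2 and Lemma 4. □

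For fixed stock levels and i.i.d. demand, $L'=0$ and $\inf_\theta\mathcal E(\theta)=0$.

The proposition also covers the Gompertz class of [10],
$$\gamma_n^\theta=y\exp\big(b(1-e^{r(1-n)})\big),\qquad\theta=(y,b,r).$$
Here $\theta$ ranges over a compact box on which $y,b\ge0$, $r\ge r_0>0$ and $ye^b\le1$. The partial derivatives in $\theta$ are bounded uniformly in $n$, and $|\gamma_n^\theta-ye^b|\le be^{-r_0(n-1)}$ is summable.

**3.2. Main result.** For general Lipschitz pools, the price of exact minimaxity is polynomial. Put
$$\alpha:=\frac d{2d+2},$$
and read $\ln(1/0)$ as $+\infty$.

**Theorem 1.** *For any $(d,L)$-Lipschitz pool and $\varepsilon\in[0,1]$, the reserve strategy with advisor (7) and $\beta=\rho/24$ guarantees $R_N\le V_N+\varepsilon$ on every demand sequence. For every $\rho$-diffuse demand process,*
$$\max\{\mathcal E(y),\mathbb ER_N\}\le11\inf_\theta\mathcal E(\theta)+C\big(\ln N+\min\{N^\alpha,\ln(1/\varepsilon)\}\big),$$
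*where $C$ depends only on $d,L,\rho$.*

*Proof.* By Lemma 2, Corollary 2 and Lemma 4, it suffices to verify (4) for every $\theta$ with $\Lambda,H=O(N^\alpha)$. Write $\operatorname{osc}f:=\max f-\min f$. We show that
$$\mathbb P_\xi\big(\operatorname{osc}_\theta X^\theta\le C_0N^\alpha\big)\ge e^{-C_0N^\alpha}\tag{9}$$
for some $C_0=C_0(d,L)$. We may assume $L>0$. The argument adapts the entropy method for partial colorings [11, 14], keeping track of probabilities.

*Step 1: one symmetric increment.* Let $w\in[0,1]^N$ have at most $M\ge1$ nonzero entries, and let $\sigma,\sigma'$ be independent vectors of fair signs. We claim that, for some $C_1=C_1(d,L)\ge1$,
$$\mathbb P\Big(\operatorname{osc}_\theta\sum_nw_n\frac{\sigma_n-\sigma_n'}2\gamma_n^\theta\le C_1M^\alpha\Big)\ge e^{-C_1M^\alpha}.\tag{10}$$

Put $S(\theta):=\sum_nw_n\sigma_n\gamma_n^\theta$. For $j\ge1$, join each of the $2^{jd}$ points $z\in2^{-j}\mathbb Z^d\cap[0,1)^d$ to the point $z'$ obtained by rounding its coordinates down to multiples of $2^{1-j}$. Call $S(z)-S(z')$ a *link* of level $j$. It is a sum of independent signs whose coefficient vector has Euclidean norm at most $L\sqrt M2^{-j}$.

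Choose the integer $i\ge0$ with $2^i\le M^{1/(2d+2)}<2^{i+1}$, and set
$$r_j:=2^{j-i-|j-i|/2},\qquad\Delta_j:=r_jL\sqrt M2^{-j}.$$
For each link of level $j$, record the integer $k$ nearest to its value divided by $\Delta_j$. Hoeffding's inequality gives $\mathbb P(|k|\ge t)\le2e^{-t^2r_j^2/8}$ for integers $t\ge1$. By Gibbs' inequality, the entropy of $k$ is at most
$$r_j\mathbb E|k|+\ln\sum_{t\in\mathbb Z}e^{-r_j|t|}.$$
This is $O(1+\ln(1/r_j))$ for $r_j\le1$, and $O(e^{-r_j})$ for $r_j\ge1$. The whole record is a function of $\sigma$, and its entropy is at most
$$\sum_{j\le i}2^{jd}\,O(1+i-j)+\sum_{j>i}2^{jd}\,O\big(e^{-2^{(j-i)/2}}\big)=O_d(2^{id})=O_d(M^\alpha).$$

Two independent copies of a discrete variable with entropy $h$ coincide with probability at least $e^{-h}$, by Jensen's inequality. If the records of $\sigma$ and $\sigma'$ coincide, their corresponding links of level $j$ differ by at most $\Delta_j$. By continuity, $S(\theta)-S(0)$ is a sum of one link from each level for every $\theta\in[0,1)^d$. The oscillation in (10) is then at most
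$$\sum_j\Delta_j\le6L\sqrt M2^{-i}\le12LM^\alpha.$$
This proves (10).

*Step 2: building the playout from such increments.* Start with $z_n=c$ for every $n$. In each round, draw fresh signs and add $w_n(\sigma_n-\sigma_n')/2$ to $z_n$, where $w_n:=\min(z_n,1-z_n)$. The coordinates are independent martingales in $[0,1]$. In each round, a fractional coordinate reaches $\{0,1\}$ with probability at least $1/4$, and then stays there. The limits are thus independent Bernoulli($c$) variables, and $\xi$ can be realized as the sum of all the increments.

Let $M_r:=(7/8)^rN$ for $r\ge0$. Suppose that round $r$ starts with at most $M_r$ fractional coordinates. Call it successful if the event in (10) holds with $M=M_r$ and at most $M_{r+1}$ fractional coordinates remain. By (10) and Hoeffding's inequality, its conditional probability of success is at least
$$e^{-C_1M_r^\alpha}-e^{-M_r/32}\ge e^{-2C_1M_r^\alpha},$$
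provided that $M_r$ is at least a constant $M^*=M^*(d,L)$.

All rounds with $M_r\ge M^*$ therefore succeed with probability at least $\exp(-2C_1\sum_rM_r^\alpha)$. On that event, they contribute at most $C_1\sum_rM_r^\alpha$ to the oscillation. The coordinates that remain fractional contribute at most $M^*$, whatever happens to them later. Since $\sum_rM_r^\alpha=O_d(N^\alpha)$, (9) follows. □

The exponent and the dependence on $\varepsilon$ cannot be improved.

**Theorem 2.** *Fix $d\ge1$ and $c\in(0,1)$. There are $\kappa,C>0$ such that, for every sufficiently large $N$, some $(d,5)$-Lipschitz pool has the following properties. It contains the constant rules $0$ and $1-c$. For every $\varepsilon\in[0,1]$ and every $\varepsilon$-minimax strategy, i.i.d. uniform demand on $[0,1]$ gives*
$$\mathbb ER_N\ge\mathcal E(y)\ge\kappa\min\{N^\alpha,\ln(1/\varepsilon)\}-C.$$

*Proof.* The rule $1-c$ is optimal for uniform demand, which gives the first inequality. We build a pool in which every expert that stocks anything in the early periods almost never wins the playout.

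*Step 1: the pool.* Put
$$\nu:=\min(c,1-c),\qquad T:=\lceil N^\alpha\rceil,\qquad M:=N-T,\qquad h:=\frac{2T}{\nu^2\sqrt M}.$$
For large $N$, we have $h\le1/4$. The slab $1/4\le\theta_1\le3/4$ in $[0,1]^d$ then contains $K:=\lfloor1/(4h)\rfloor^d=\Omega(N^\alpha)$ cubes of side $2h$ with disjoint interiors. Let $\theta^1,\dots,\theta^K$ be their centers. For signs $s_{jn}$ to be chosen, define
$$\gamma_n^\theta:=\begin{cases}(1-c)(1-4\theta_1)^+,&n\le T,\\[3pt](1-c)\min\{1,4(1-\theta_1)\}+\nu\sum_{j=1}^Ks_{jn}\big(h-\|\theta-\theta^j\|_\infty\big)^+,&n>T.\end{cases}$$
These rules take values in $[0,1]$ and are $5$-Lipschitz in $\theta$. The choices $\theta_1=0$ and $\theta_1=1$ give the two constant rules.

Draw the signs independently and uniformly. For a fixed playout, $S_j:=\sum_{n>T}s_{jn}\xi_n$ is symmetric, with variance $v\ge\nu^2M$ and fourth moment at most $3v^2$. The Paley–Zygmund inequality gives $\mathbb P(S_j\ge\nu\sqrt M/2)\ge3/32$, and these events are independent over $j$. Averaging over the playout shows that the signs can be fixed so that
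$$\mathbb P_\xi\Big(\max_jS_j<\nu\sqrt M/2\Big)\le\mu:=(29/32)^K.$$

*Step 2: the playout strategy stocks almost nothing.* Fix $n\le T$ and any demand history. In the maximization defining $P_n[1]$, an expert with $\theta_1<1/4$ has value at most $T+(1-c)\sum_{k>T}\xi_k$. Expert $\theta^j$ has value $\nu hS_j+(1-c)\sum_{k>T}\xi_k$.

If some $S_j\ge\nu\sqrt M/2$, then $\nu hS_j\ge T$, so the maximum is attained at some $\theta$ with $\theta_1\ge1/4$. This expert stocks nothing in period $n$. Hence $P_n[0]\ge P_n[1]$ and $Y_n=0$. It follows that $m_n\le\mu$ for all $n\le T$.

*Step 3: the reserve grows at most geometrically.* For an $\varepsilon$-minimax strategy, Corollary 1 gives $u_n:=Z_n+\varepsilon\ge0$ after every history. Since $D_n=0$ is possible, Lemma 1 forces
$$y_n\le m_n+u_{n-1}/c.$$
For any demand, $\mathbb E_\xi P_n\ge\mathbb E_\xi P_n[0]=\mathbb E_\xi P_{n-1}-cm_n$ and $\pi(D_n,y_n)\le(1-c)y_n$. Thus
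$$u_n\le u_{n-1}+(1-c)y_n+cm_n\le m_n+u_{n-1}/c.$$
Starting from $u_0=\varepsilon$, induction gives
$$y_n\le c^{-n}\Big(\varepsilon+\frac\mu{1-c}\Big),\qquad n\le T.$$
Since $\ln(1/\mu)=\Omega(N^\alpha)$, there are constants $\kappa',C'>0$ such that $y_n\le(1-c)/2$ for all $n\le\kappa'\min\{N^\alpha,\ln(1/\varepsilon)\}-C'$. By (8), each of these periods costs at least $(1-c)^2/8$. □

The pool in Theorem 2 contains the optimal rule, and uniform demand is $1$-diffuse. Together, the theorems show that the worst-case price of exact minimaxity over Lipschitz pools has order $N^{d/(2d+2)}$. This is $N^{1/4}$ for one parameter, and the exponent approaches $1/2$ as $d$ grows. The price is not statistical, since Theorem 2 applies even to a strategy that knows the demand law. Conceding just $\varepsilon=1/N$ in the worst case reduces it to $O(\ln N)$ for every Lipschitz pool.

The worst-case guarantee holds whether or not demand is diffuse, so a wrong value of $\rho$ affects only the expected regret. If $\rho$ is unknown, the choice $\beta=1/(24\ln N)$ covers all $\rho\ge1/\ln N$, at the cost of a factor $\ln N$ in the additive terms.

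Three limitations remain. The horizon must be known, the pool in Theorem 2 depends on $N$, and we have no efficient way to compute $m_n$ exactly for a general pool. For particular smooth classes, such as seasonal rules, Corollary 2 reduces an upper bound on the price to an estimate of the single probability (4).
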